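# Size and Strength of Compact Formulations for Asymmetric Multi-depot Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compact formulations for multi-depot routing return each vehicle to its own depot either with two-index variables, which gives small models, or with three-index variables, which gives strong ones. This paper bounds the strength of any cost-independent linear formulation of a given size. We consider the variant in which every depot must be used, with asymmetric costs that obey the triangle inequality.

For $n$ nodes, a third of them depots, and fixed $0<\delta\le1$, every formulation with $O(n^{3-\delta})$ inequalities has integrality gap at least $n^{\delta/8-o(1)}$. This holds even if subtour elimination is supplied exactly and is not counted in the size. Cubic size suffices for a gap of 16.

The node and arc current models have linear gap. We give a new system of $O(n^2)$ path elimination inequalities whose gap, once the subtour cut constraints are added, is $O(n^{3/4}\log^6 n)$. Finally, with $|D|\ge3$ depots and $|C|\ge2|D|$ clients, every formulation as strong as the three-index one needs $\Omega(|D||C|^2)$ inequalities, which is tight.

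**Keywords:** vehicle routing; multi-depot; path elimination; extended formulations; integrality gap.

## 1 Introduction

In a multi-depot routing problem, a set $C$ of clients is served from a set $D$ of depots by routes that end where they start. We study the variant called the F-MDRP by Bektaş et al. (2020), in which each depot sends out exactly one nonempty route, and we write $n=|D|+|C|$. Its formulations need subtour elimination constraints, which exclude circuits with no depot, and path elimination constraints, which exclude circuits with several.

Exponentially large families of path elimination constraints go back to Laporte et al. (1983) and include the multi-cut inequalities of Bektaş et al. (2017). Among the compact systems, the arc-depot assignment formulation 3I (Albareda-Sambola et al. 2005, Bektaş 2012) has $\Theta(|D||C|^2)$ inequalities. Smaller, two-index models are given by Burger et al. (2018), Bektaş et al. (2020) and Aguayo et al. (2022). Bektaş et al. (2020) compare a range of compact systems and find that the theoretically strong arc-depot assignment models are the slowest in their experiments.

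Our motivation is the question this comparison raises. Is the conflict between size and strength a feature of the known models, or does it hold for every choice of auxiliary variables? The contributions of this paper are as follows. All gaps refer to costs that obey the triangle inequality.

(i) If $|C|\ge2|D|$, every formulation with $O(|D|^{3-\delta})$ inequalities has gap at least $|D|^{\delta/8-o(1)}$, whatever subtour elimination constraints are added (Theorem 3). When $|C|=2|D|$, a bounded gap therefore needs size $n^{3-o(1)}$, and size $O(n^3)$ attains one.

(ii) A new system of $O(n^2)$ inequalities, added to the subtour cut constraints, has gap $O(n^{3/4}\log^6n)$ (Theorem 1). The node and arc current systems have worst-case gap $\Omega(n)$.

(iii) For all $|D|\ge3$ and $|C|\ge2|D|$, the size of 3I is optimal up to a constant factor among formulations that imply the multi-cut inequalities (Theorem 2).

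We know of no earlier superquadratic lower bound for path elimination at these levels of strength. The closest result is the near-cubic bound of Pelleriti & Pokutta (2026) for exact formulations of the spanning tree polytope. From it we take the plan of fixing a factorization, choosing one solution at random and applying a level inequality to each factor. The use of signed test functions follows Chan et al. (2016), and Fourier analysis against a random matching follows Gavinsky et al. (2008). The main difficulty here is that a large gap requires the test to act on almost all routes at once. We use a product test, damped separately on each route.

Section 2 gives the generic formulation and defines size and gap. Section 3 describes and analyses path elimination systems. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 A generic formulation

Let $V=D\cup C$ with $|D|\le|C|$, and let $A$ contain all ordered pairs of distinct nodes except pairs of depots. For $F\subseteq A$ we write $x(F)=\sum_{e\in F}x_e$, and $x(S,S')$ denotes the sum over the arcs from $S$ to $S'$. The degree constraints and the subtour cut constraints are

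$$x(v,V)=x(V,v)=1\quad\forall v\in V,\qquad x\ge0, \tag{1}$$

$$x(S,V\setminus S)\ge1\qquad\forall\,\emptyset\ne S\subseteq C. \tag{2}$$

Let $P_{\rm cut}$ be the polytope (1)–(2), and let $P_0$ be the convex hull of its integer points. Thus $P_0$ is the strongest possible form of subtour elimination. The solutions of the F-MDRP are the integer points of $P_0$ with exactly one depot on each circuit.

A *relaxation of size $s$* is a set $Q\subseteq\mathbb R^A$ that contains all solutions and is the projection of a linear system with $s$ inequalities. The numbers of variables and equations are unrestricted. The system may depend on $D$ and $C$, but not on the costs.

Costs $c$ are *metric* if they are defined on $V\times V$, are nonnegative, vanish on the diagonal and obey the triangle inequality. They need not be symmetric. For $P\in\{P_{\rm cut},P_0\}$, the *gap of $Q$ over $P$* is the least $\alpha$ such that $\mathrm{OPT}(c)\le\alpha\,cx$ for all metric $c$ and all $x\in Q\cap P$. We prove upper bounds over $P_{\rm cut}$ and lower bounds over $P_0$, so each holds for both.

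Let $\rho(u,v)=c_{uv}+c_{vu}$. Let $\mu(c)$ be the minimum of $\sum_d\rho(d,i_d)$ over assignments of distinct clients $i_d$ to the depots.

**Proposition 1.** *For metric $c$ and $x\in P_{\rm cut}$, we have $\mathrm{OPT}(c)\le15\,cx+\mu(c)$ and $\mu(c)\le\sum_{d,i}\rho(d,i)x_{di}$.*

*Proof.* Christalla & Traub (2026, Theorem 3.2) show the following, with any constant above $12+2\sqrt2$ in place of 15. If a nonnegative circulation $x$ satisfies (2), there is an Eulerian multigraph on $V$ of cost at most $15\,cx$ in which every component contains a depot.

Shortcut each component that has clients to a route through those clients and one depot. Remove the clients $i_d$ of an optimal assignment from these routes. Then insert each $i_d$ directly after $d$, creating a route if necessary, at an extra cost of at most $\rho(d,i_d)$. This proves the first inequality. The second holds because $(x_{di})$ is a fractional bipartite matching that saturates $D$. □

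For symmetric costs, Proposition 1 gives a gap of at most 17 with no path elimination constraints at all. Large gaps are therefore specific to asymmetric costs.

## 3 Path elimination constraints

Section 3.1 records elementary benchmarks for the known systems. Section 3.2 presents the new system, and Section 3.3 bounds its gap.

### 3.1 Arc-depot assignment and current formulations

The system 3I asks for a circulation $z^d\ge0$ on $\{d\}\cup C$ for each depot $d$. It must equal $x$ on the arcs at $d$, and $\sum_dz^d\le x$. A smaller relaxation divides the depots evenly into $q$ groups and uses one such circulation per group. It has size $O(qn^2)$.

**Proposition 2.** *With $q$ groups, the gap over $P_{\rm cut}$ is at most $15+\lceil|D|/q\rceil$. In particular, the gap of 3I is at most 16.*

*Proof.* Decompose the circulations into circuits. Each circuit has at most $\lceil|D|/q\rceil$ arcs $(d,i)$ leaving a depot, and its cost is at least $\rho(d,i)$ for each of them. Hence $\sum\rho(d,i)x_{di}\le\lceil|D|/q\rceil\,cx$, and Proposition 1 applies. □

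Constraints (2) can be written with one flow per client (Wong 1980). So a complete formulation of size $O(n^3)$ has gap at most 16.

The arc current system ARC of Bektaş et al. (2020) numbers the depots $1,\dots,|D|$ and asks for a current that is conserved at clients. The current equals $d\,x_e$ on arcs at depot $d$, and lies between $x_e$ and $|D|x_e$ on other arcs.

To see that its gap is linear, let $|D|$ be even and $|C|=2|D|$. Form a directed ring of $L$ layers of two nodes, in which each depot layer $\{d,|D|+1-d\}$ is followed by two client layers. Let $c$ be the forward distance on the ring, and put $x_e=1/2$ on all arcs from a layer to the next. Then $x\in P_0$, and the current $(|D|+1)x_e/2$ between clients satisfies ARC. The node current $(|D|+1)/2$ likewise satisfies their system NODE-DL. Since $cx=2L$ and $\mathrm{OPT}(c)\ge|D|L$, both gaps are at least $|D|/2$.

### 3.2 The butterfly formulation

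The idea is to map the arcs of $A$ to paths in a sparse auxiliary network and to keep depots apart in that network. Many arcs then share each flow variable. The paths are chosen by the random two-phase routing of Valiant & Brebner (1981).

Fix an integer $1\le\Delta\le n$. Let $\nu=\lceil\log_2n\rceil$, and identify the nodes with distinct $\nu$-bit strings. A *double butterfly* has vertices $(\ell,w)$ for $0\le\ell\le2\nu$ and $w\in\{0,1\}^\nu$. It has a link from $(\ell-1,w)$ to $(\ell,w')$ when $w$ and $w'$ agree outside bit $\ell$ (if $\ell\le\nu$) or outside bit $\ell-\nu$ (if $\ell>\nu$).

The network $\mathcal N$ consists of $V$ and $\Delta^2$ disjoint double butterflies. Each $v\in V$ has a link to $(0,v)$ and a link from $(2\nu,v)$ in every copy.

For each $h=1,\dots,\Delta$, make the following independent uniform choices.

- Each depot $d$ receives a colour $\varphi_h(d)\in\{1,\dots,24\Delta\}$.
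- Each arc $e=(u,v)\in A$ receives a copy and a string $w$. These determine the path $\gamma_h(e)$ from $u$ to $v$ through $(\nu,w)$ in that copy. It has $2\nu+2$ links.

For each $h$ and each colour $\kappa$, introduce a vector $f^{h\kappa}$ on the links of $\mathcal N$, subject to

$$f^{h\kappa}\ge0,\qquad f^{h\kappa}\text{ is conserved at every vertex of }\mathcal N, \tag{3}$$

$$f^{h\kappa}_a=0\qquad\text{if link }a\text{ meets a depot }d\text{ with }\varphi_h(d)\ne\kappa, \tag{4}$$

$$\sum_\kappa f^{h\kappa}_a=\sum_{e:\,a\in\gamma_h(e)}x_e\qquad\forall h,\ \forall a. \tag{5}$$

Every solution satisfies (3)–(5): send each route along the paths of its arcs, in the colour of its depot. We denote (3)–(5) together with ARC by BF. The ARC constraints serve only to exclude infeasible integer points. The size of BF is $O(n^2+n\Delta^4\log n)$.

### 3.3 Strength of the butterfly formulation

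Consider any partition of $V$ into *cells*. Call a cell *small* if it has at most $\Delta$ nodes, and let $A'$ be the set of arcs with both ends in the same small cell. Let $B_h$ be the set of arcs $e\in A$ for which $\gamma_h(e)$ shares an internal vertex with $\gamma_h(e')$ for some $e'\in A'\setminus\{e\}$. Let $D_h$ be the set of depots in small cells that share their colour $\varphi_h$ with another depot of their cell.

**Proposition 3.** *The paths and colours can be chosen so that, for every partition into cells, every $x$ satisfying* (1) *and every $u\in[0,1]^D$,*

$$\sum_hx(B_h)=O(n\log n),\qquad\sum_hu(D_h)\le\frac\Delta2\,u(D)+O(n\log n).$$

*Proof.* By convexity we may assume that $x$ is a cycle cover $\sigma$ and $u$ is the indicator of a set $U$. We use the following Chernoff bound. If 0–1 variables have conditional success probabilities bounded by numbers of sum at most $t/6$, then their sum exceeds $t$ with probability at most $2^{-t}$.

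For each $h$, expose the paths of $A'\setminus\sigma$, and then those of $\sigma$ one at a time. All in-degrees and out-degrees in $A'\cup\sigma$ are at most $\Delta$. At level $\ell\le\nu$, a new path is uniform over $\Delta^22^\ell$ vertices. Another path can occupy one of these only if the two tails agree in their last $\nu-\ell$ bits, so at most $\Delta2^\ell$ are occupied. The same argument, with heads, applies to the later levels.

Thus a new path meets an earlier one with probability at most $(2\nu+1)/\Delta$. Apply the Chernoff bound to these $n\Delta$ events with $t=6(2\nu+1)n$, and repeat with $\sigma$ in reverse order. Each arc of $\sigma\cap B_h$ is counted in one of the two orders.

Similarly, a depot of $U$ in a small cell repeats the colour of an earlier depot of its cell with probability at most $1/24$. Take $t=\Delta|U|/4+3n\nu$, again in both orders. A union bound over at most $n^n$ partitions, $n^n$ cycle covers and $2^n$ sets finishes the proof. □

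We fix such a choice from now on. An *ordered partition* $\pi$ is a partition of $V$ into a sequence of *clusters*. An arc is *backward* if its head is in an earlier cluster than its tail. Let $\mathrm{back}(\pi)$ be the $x$-weight of the backward arcs, and let

$$\mathrm{def}(\pi)=\sum_{K\in\pi}\max\{0,\ |D\cap K|-|C\cap K|\}.$$

Let $u_d$ be the $x$-weight of the arcs from depot $d$ to other clusters. By (1), $u(D\cap K)\ge|D\cap K|-|C\cap K|$ for every cluster $K$. Moreover, in a circuit decomposition of $x$, every excursion out of $K$ uses a backward arc. Therefore

$$\mathrm{def}(\pi)\le u(D),\qquad\text{and}\qquad\mathrm{def}(\pi)\ge1\ \Rightarrow\ \mathrm{back}(\pi)\ge1. \tag{6}$$

**Proposition 4.** *If $x$ satisfies* (1) *and BF, then $\mathrm{def}(\pi)=O(n\log^2n/\Delta)\,\mathrm{back}(\pi)$ for every ordered partition $\pi$.*

*Proof.* Write $b=\mathrm{back}(\pi)$. By (6) we may assume $b\ge1$. Merge consecutive clusters greedily into cells of at most $\Delta$ nodes, leaving each larger cluster as a cell of its own. There are $M=O(n/\Delta)$ cells. The cell number has zero net change along a circulation, so the arcs between cells have weight at most $Mb$.

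Fix $h$. Call an arc *bad* if it joins different cells, is backward, or lies in $B_h$. The bad arcs have weight $\beta_h\le(M+1)b+x(B_h)$. Call the remaining arcs of $A'$ *good*, and call the links on their paths *safe*. These paths are internally disjoint.

Decompose each $f^{h\kappa}$ into weighted circuits of $\mathcal N$. Take a depot $d\notin D_h$ in a small cell. The circuits through $d$ have total weight 1. Follow one of them from $d$ for as long as its links are safe. By disjointness, this stretch runs through whole paths of good arcs, followed perhaps by part of one. The nodes of $V$ that it visits lie in the cell of $d$, so by (4) it meets no other depot. There are two cases.

*The whole circuit is safe.* It then represents a circuit of $(V,A)$ with no backward arc, which lies in the cluster of $d$. Its first link belongs to the path of a good arc $(d,i)$ inside that cluster. Any other arc whose path uses this link leaves $d$ and lies in $B_h$. By (5), circuits of this kind have total weight at most $1-u_d$ plus the weight of the arcs of $B_h$ that leave $d$.

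*The circuit has a first unsafe link.* Charge its weight to that link. Different depots on one circuit charge different links, since a stretch contains only one depot. A charged link starts at a node of a small cell or at an internal vertex of the path of a good arc. In either case, every arc whose path uses it is bad. By (5), the total charge over all depots is at most $(2\nu+2)\beta_h$.

Summing over $d$ bounds the total of $u_d$ over these depots by $(2\nu+3)\beta_h$. For depots in cells that are not small, the arcs counted by $u_d$ are themselves bad. Hence

$$u(D)-u(D_h)\le(2\nu+4)\big((M+1)b+x(B_h)\big).$$

Average over $h$ and apply Proposition 3. This gives $u(D)/2\le O(\nu Mb)+O(n\log^2n/\Delta)$. The claim follows from (6) and $b\ge1$. □

Suitable ordered partitions come from the directed region-growing method of Klein et al. (1997). We include the short argument.

**Proposition 5.** *Let $c$ be metric, $x\ge0$, $\Gamma>cx$ and $\tau>0$. There is an ordered partition $\pi$ with $\rho\le\tau$ inside each cluster and $\mathrm{back}(\pi)\le\lambda\Gamma/\tau$, where $\lambda=O(\log^2n)$.*

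*Proof.* Start from the single cluster $V$. Suppose that a cluster $K$ contains $u,v$ with $c_{uv}>\tau/2$. The sets $\{w\in K:c_{uw}\le\tau/4\}$ and $\{w\in K:c_{wv}\le\tau/4\}$ are disjoint. Assume that the first has at most $|K|/2$ nodes; the other case is symmetric, with directions reversed.

For $0\le t\le\tau/4$, put
$$K_t=\{w\in K:c_{uw}\le t\},\qquad\xi(t)=x(K_t,K\setminus K_t),\qquad\mathrm{vol}(t)=\Gamma/n+\int_0^t\xi .$$
By the triangle inequality, the integral is at most the sum of $c_ex_e$ over the arcs with tail in $K_t$. So $\ln\mathrm{vol}$ grows by at most $\ln(n+1)$, and some $t$ has $\xi(t)\le4\ln(n+1)\,\mathrm{vol}(t)/\tau$.

Replace $K$ by $K\setminus K_t$ followed by $K_t$. This adds $\xi(t)$ to the backward weight. There are fewer than $n$ splits, and a node is in the smaller part at most $\log_2n$ times. The volumes therefore sum to $O(\Gamma\log n)$. □

**Theorem 1.** *The gap of BF over $P_{\rm cut}$ is $O(n\log^5n/\Delta)$. In particular, $\Delta=\lfloor(n/\log_2 n)^{1/4}\rfloor$ gives size $O(n^2)$ and gap $O(n^{3/4}\log^6n)$.*

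*Proof.* Let $x\in P_{\rm cut}$ satisfy BF, and let $\Gamma>cx$. Put $\tau_j=2^{1-j}\lambda\Gamma$ for $j=0,\dots,J$, where $J=O(\log n)$ and $\tau_J\le\Gamma/n$. Let $\pi_0$ be the partition of Proposition 5 for $\tau_0$. Obtain $\pi_j$ by splitting and ordering each cluster of $\pi_{j-1}$ according to the partition for $\tau_j$. Then $\mathrm{back}(\pi_j)\le2\lambda\Gamma/\tau_j$. Also $\mathrm{back}(\pi_0)\le1/2$, so $\mathrm{def}(\pi_0)=0$ by (6).

Match as many depots to clients as possible inside the clusters of $\pi_J$. Extend the matching inside those of $\pi_{J-1}$, and so on. Exactly $\mathrm{def}(\pi_j)$ depots remain unmatched after $\pi_j$. By Proposition 4,

$$\mu(c)\le n\tau_J+\sum_{j<J}\tau_j\,\mathrm{def}(\pi_{j+1})=O(n\log^5n/\Delta)\,\Gamma .$$

Let $\Gamma$ tend to $cx$ and apply Proposition 1. □

## 4 Lower bounds on the size of formulations

Both lower bounds start from the factorization principle of Yannakakis (1991). Suppose that a system with $s$ inequalities admits the points $x^T$ and implies the inequalities $c_\theta x\ge\beta$. By Farkas' lemma,

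$$c_\theta x^T-\beta=\sum_{l=1}^{s+1}a_l(T)\,b_l(\theta),\qquad a_l,b_l\ge0. \tag{7}$$

The $a_l$ are the slacks of the inequalities and the constant 1, and the $b_l$ are the multipliers.

### 4.1 Formulations as strong as the arc-depot assignment formulation

The multi-cut inequalities of Bektaş et al. (2017) are

$$x(d,S)+x(C\setminus S,S)+x(C\setminus S,d)\ge1\qquad\forall d\in D,\ \forall S\subset C. \tag{8}$$

They are implied by (1) and 3I, because every circuit of $z^d$ through $d$ uses one of these arcs. The next proof is a fooling set argument (see Fiorini et al. 2013).

**Theorem 2.** *Let $|D|\ge3$ and $|C|\ge|D|+2$. Every relaxation whose points all satisfy* (8) *has size at least $(|D|-2)\lfloor(|C|-|D|+2)/2\rfloor^2-1$.*

*Proof.* Let $t=\lfloor(|C|-|D|+2)/2\rfloor\ge2$. Set aside two depots, and give every other depot a private client. Among the remaining clients, choose two disjoint lists $i_1,\dots,i_t$ and $j_1,\dots,j_t$.

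Consider the triples $(d,a,b)$ with $d$ not set aside and $1\le a,b\le t$. Each triple defines a solution and an inequality.

- In the solution, depot $d$ has the route $d,i_a,j_b,d$. The other depots with private clients serve only those. The first depot set aside serves all unserved clients outside the lists, and then the rest of the first list in order. The second serves the rest of the second list in order.
- The inequality is (8) for $d$, with $C\setminus S=\{i_{a+1},\dots,i_t\}\cup\{j_b,\dots,j_t\}$.

Evaluate inequality $(d,a,b)$ at solution $(d',a',b')$. The routes of the two depots set aside contribute nothing. If $d'=d$, the slack is positive exactly when $a'\le a$ and $b'\ge b$. If $d'\ne d$, it is positive exactly when $a'>a$ and $b'<b$.

So each triple has positive slack against itself, while for two distinct triples one of the two cross slacks is zero. A term of (7) can therefore be positive on at most one diagonal entry. There are $(|D|-2)t^2$ such entries. □

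The system 3I has about $|D||C|^2$ inequalities. When $|D|\to\infty$ and $|D|=o(|C|)$, its size is thus optimal within a factor $4+o(1)$.

### 4.2 Formulations with a small integrality gap

Theorem 2 relies on zero slacks, and says nothing about formulations that lose even a factor of two. The next result does.

**Theorem 3.** *Fix $0<\delta\le1$ and $\eta>0$. For $|C|\ge2|D|$ and $|D|\to\infty$, every relaxation of size $O(|D|^{3-\delta})$ has gap $\Omega(|D|^{\delta/8-\eta})$ over $P_0$.*

The idea is to place the nodes at random on a directed ring, so that certain routes must go all the way round. We then construct a signed weighting of the placements under which almost all arcs of one solution appear to have length 1. A small formulation cannot distinguish this weighting from a probability distribution.

We may assume $\eta<\delta/8$. Throughout, $|D|$ is large and

$$N=\lfloor|D|/3\rfloor,\quad m=\lfloor N^{\delta/8-\eta}\rfloor,\quad\tau=N^{-\eta},\quad B=(100\,m\ln N)^2,\quad k=\Big\lfloor\frac{\tau^2N}{1000B}\Big\rfloor .$$

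Then $m\ge2$ and $1\le k\le N/4$.

#### 4.2.1 The instances

Choose a set $D_0$ of $k$ depots and disjoint sets $I,J$ of $N$ clients each. Give each $v\in I\cup J$ its own further depot $d_v$ and its own further client $v'$. Cover all remaining nodes by fixed routes, which is possible since $|C|\ge2|D|$.

Let $E=(D_0\times I)\cup(I\times J)\cup(J\times D_0)$. A *triangle* is a circuit $d,i,j,d$ in $E$, and a *packing* is a set of node-disjoint triangles. A packing $T$ of $k$ triangles extends to a solution $x^T$. Depot $d_v$ takes the route $d_v,v',d_v$ if $T$ covers $v$, and the route $d_v,v',v,d_v$ otherwise.

For $\theta\in\mathbb Z_m^{D_0\cup I\cup J}$, place the nodes on the directed ring $\mathbb Z_{3m}$ as follows. Nodes $d\in D_0$, $i\in I$ and $j\in J$ go to $3\theta_d$, $3\theta_i+1$ and $3\theta_j+2$. Nodes $d_v$ and $v'$ share the position of $v$, and all other nodes go to 1. Let $c_\theta$ be the forward distance, which is metric. No client shares a position with a depot of $D_0$, so

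$$\mathrm{OPT}(c_\theta)\ge3mk. \tag{9}$$

Only the triangles of $T$ contribute to $c_\theta x^T$.

Let $Q$ be the given relaxation, and let $\beta$ be the minimum of $c_\theta x$ over all $\theta$ and all $x\in Q\cap P_0$. Consider the face of (1) that contains the fixed routes and otherwise uses only $E$ and the arcs of the routes at the depots $d_v$. These arcs contain no circuit of clients, so this face lies in $P_0$. It contains every $x^T$, and it is described by equations and at most $2N^2$ inequalities. Adding them to $Q$ gives (7) with $r=O(N^{3-\delta})$ terms.

From now on, $\mathbb E$ denotes the mean over uniform $\theta$. For $e\in E$, let

$$\psi_e=m\cdot\mathbf 1[c_\theta(e)=1]-1 .$$

This function depends only on the two ends of $e$, and has mean zero when either end is fixed. For a packing $T$ and $y\in[0,1]^T$, define the signed weight

$$\Lambda_T=\prod_{t\in T}\Big(1+y_t\sum_{e\in t}\psi_e\Big).$$

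We have $\mathbb E\Lambda_T=1$. For $e\in t\in T$, we also have $\mathbb E[\Lambda_Tc_\theta(e)]=\mathbb E[(1+y_t\psi_e)c_\theta(e)]\le1+3m(1-y_t)$. Hence, when $|T|=k$,

$$\mathbb E[\Lambda_T\,c_\theta x^T]\le3k+9m\sum_{t\in T}(1-y_t). \tag{10}$$

We seek $T$, and $y$ close to 1, for which $\Lambda_T$ gives essentially nonnegative weight to every $b_l$.

#### 4.2.2 Estimates for a single inequality

A *density* is a function $g$ of $\theta$ with $0\le g\le N^6$ and $\mathbb Eg=1$. For a matching $M\subseteq E$, put $X_M=\mathbb E[g\prod_{e\in M}\psi_e]$.

**Proposition 6.** *For every density and every $j\ge1$, $\sum_{|M|=j}X_M^2\le j!\,B^j$.*

*Proof.* We use a standard moment bound. Suppose $F=\sum_UF_U$, where $U$ ranges over sets of $2j$ coordinates. Suppose also that $F_U$ depends only on $U$, and has mean zero in each coordinate of $U$ when the others are fixed. Then, for $q\ge2$,

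$$\|F\|_q\le(4q)^j\max_\theta\Big(\sum_UF_U^2\Big)^{1/2}.$$

Indeed, inserting an independent random sign for each coordinate costs a factor $2^{2j}$, and Bonami's inequality in these signs costs $q^j$ (O'Donnell 2014, Section 10.4 and Theorem 9.21).

Apply this to $F=\sum_{|M|=j}X_M\prod_{e\in M}\psi_e$, grouping the matchings by node set. Write $\Sigma$ for the sum to be bounded. A node set carries at most $2^jj!$ matchings, and $|\psi_e|\le m$. So $\sum_UF_U^2\le m^{2j}2^jj!\,\Sigma$. With $q=6\ln N$, Hölder's inequality gives

$$\Sigma=\mathbb E[gF]\le N^{6/q}\|F\|_q\le\mathrm e\,(4qm)^j(2^jj!\,\Sigma)^{1/2}.$$

Thus $\Sigma\le j!\,(16qm)^{2j}\le j!\,B^j$. □

Let $T$ be a uniformly random packing of $k$ triangles, and let $p=2/N^2$. Since $k\le N/4$, for all packings $S$ and $U$ we have

$$\Pr(S\subseteq T\mid U\subseteq T)\le p^{|S\setminus U|},\qquad\text{and also}\qquad\sum_{|S|=j}p^j\le\frac{(2k)^j}{j!}. \tag{11}$$

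Fix a density $g$. For a packing $S$, let $w(S)=\sum_M|X_M|$, where $M$ ranges over the $3^{|S|}$ ways of selecting one arc from each triangle. For an arc $e$ that is node-disjoint from $S$, let $w(e,S)=\sum_M|X_{M\cup\{e\}}|$. For other $e$, let $w(e,S)=0$. Define

$$Y(R)=\sum_{S\supseteq R}p^{|S\setminus R|}w(S),\qquad W(e,R)=\sum_{S\supseteq R}p^{|S\setminus R|}w(e,S),\qquad\Phi(e)=\sum_Rp^{|R|}W(e,R)^2,$$

where all sums run over packings. A nonempty packing $R$ is an *obstacle* for $g$ if $Y(R)>\tau$. An arc $e$ is *heavy* for $g$ if $W(e,\emptyset)>\tau/3$.

**Proposition 7.** *Every density $g$ has the following properties.*

(a) *$\sum_e\Phi(e)\le8B$. In particular, $O(B/\tau^2)$ arcs are heavy.*

(b) *The sum of $p^{|R|}$ over all obstacles is $O(B/(\tau^2N))$. Over obstacles with $|R|\ge2$, it is $O(B^2/(\tau^2N^2))$. An obstacle consisting of one triangle contains a heavy arc.*

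(c) *With probability $1-O(N^{-6})$, every $T'\subseteq T$ that contains no obstacle has $\mathbb E[g\Lambda_{T'}]\ge1/2$ for all $y\in[0,1]^{T'}$.*

*Proof.* (a) An arc lies in at most $N$ triangles. By the Cauchy–Schwarz inequality and Proposition 6,

$$\sum_e\sum_{|S|=j}p^jw(e,S)^2\le(3Np)^j(j+1)\,(j+1)!\,B^{j+1}\le B\,j!\,(24B/N)^j .$$

Let $W_i(e,R)$ be the part of $W(e,R)$ with $|S\setminus R|=i$. Cauchy–Schwarz and (11) give

$$\sum_e\sum_{|R|=j}p^jW_i(e,R)^2\le\frac{(2k)^i}{i!}\binom{i+j}{j}B\,(i+j)!\Big(\frac{24B}N\Big)^{i+j}\le B\,j!\Big(\frac{96B}N\Big)^j\Big(\frac{192kB}N\Big)^i .$$

The last factor is at most $4^{-i}$. Summing over $i$ with the triangle inequality for the Euclidean norm, we obtain

$$\sum_e\sum_{|R|=j}p^jW(e,R)^2\le4B\,j!\,(96B/N)^j . \tag{12}$$

Only $j\le k$ occurs, and $96kB/N\le1/8$. So (12) sums to at most $8B$ over $j\ge0$, and to $O(B^2/N)$ over $j\ge1$.

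(b) For any $t\in R$ we have $Y(R)\le\sum_{e\in t}W(e,R\setminus\{t\})$. This proves the last assertion. It also shows that

$$\sum_{|R|=j+1}p^{j+1}Y(R)^2\le3Np\sum_e\sum_{|R|=j}p^jW(e,R)^2 .$$

Since obstacles have $Y(R)^2>\tau^2$, the other assertions follow from (12).

(c) As in (a), Cauchy–Schwarz, (11) and Proposition 6 give, for $j\ge1$,

$$\sum_{|S|=j}p^jw(S)\le\Big(\frac{(2k)^j}{j!}\,(3Np)^j\,j!\,B^j\Big)^{1/2}\le(\tau/2)^j . \tag{13}$$

Let $L=\lceil6/\eta\rceil$. By Markov's inequality, the sum of $w(S)$ over $S\subseteq T$ with $|S|>L$ exceeds $1/4$ with probability $O(N^{-6})$.

Let $Z$ be the sum of $w(S)$ over those $S\subseteq T$ with $1\le|S|\le L$ that contain no obstacle. We bound its moments in the manner of Kim & Vu (2000). Condition on $U\subseteq T$, and group the terms by $R=S\cap U$. The group $R=\emptyset$ has mean at most $\tau$, by (13). Any other group is empty if $R$ is an obstacle, and has mean at most $Y(R)\le\tau$ otherwise. The conditional mean of $Z$ is therefore at most $2^{|U|}\tau$.

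Expanding $Z^L$ one factor at a time now bounds its mean by $(2^{L^2}\tau)^L$. Hence $Z>1/4$ with probability $O(N^{-6})$. Outside these two events, expanding $\Lambda_{T'}$ gives

$$|\mathbb E[g\Lambda_{T'}]-1|\le\sum_{\emptyset\ne S\subseteq T'}w(S)\le1/2. \qquad\square$$

#### 4.2.3 All inequalities at once

Obstacles cannot simply be avoided, because $|E|$ densities are enough to make every arc heavy for one of them. However, a single heavy arc does no harm, since $1+\psi_e\ge0$. The next proof uses this observation.

**Proposition 8.** *Let $g_1,\dots,g_r$ be positive functions with mean 1 and $\max g_l\le2N^5\min g_l$, where $r=O(N^{3-\delta})$. There are a packing $T$ of $k$ triangles and $y\in[0,1]^T$ such that $\sum_t(1-y_t)\le k/m$ and $\mathbb E[g_l\Lambda_T]\ge0$ for all $l$.*

*Proof.* Each $g_l$ is a density, and so is each

$$g_{l,e}=\frac{g_l(1+\psi_e)}{\mathbb E[g_l(1+\psi_e)]},\qquad e\in E.$$

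There are $O(N^5)$ of these functions. So Proposition 7(c) holds for all of them with probability $1-o(1)$.

*Discarding triangles.* For each $l$, discard from the random packing $T$:

1. one triangle of each obstacle $R\subseteq T$ for $g_l$ with $|R|\ge2$;
2. any two distinct triangles that both contain an arc heavy for $g_l$;
3. any triangle $t$ with an arc $e$ heavy for $g_l$, if $T\setminus\{t\}$ contains an obstacle for $g_{l,e}$.

The triangles with an arc heavy for $g_l$ have total $p$-weight $O(B/(\tau^2N))$. By (11) and Proposition 7, each rule discards $O(B^2/(\tau^4N^2))$ triangles on average. Over all $l$, the mean number discarded is $O(k\zeta)$, where

$$\zeta=\frac{rB^2}{\tau^4N^2k}=O\Big(\frac{r\,m^6\ln^6N}{\tau^6N^3}\Big)=o(m^{-2}).$$

The last step uses $rm^8=O(N^3\tau^8)$.

*Damping the others.* For $e\in t\in T$, let $Z_{l,e}=\sum_{S\subseteq T\setminus\{t\}}w(e,S)$, computed for $g_l$. Expand its square and group the pairs of packings by their intersection. By (11), the mean of $Z_{l,e}^2$ given $t\in T$ is at most $\Phi(e)$.

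Define $\varepsilon_t$ as the maximum of $2(Z_{l,e'}+Z_{l,e''})$ over all $l$ and all ways of writing $t=\{e,e',e''\}$ with $e$ heavy for $g_l$. Put $\varepsilon_t=0$ if there are none. Two arcs of a triangle determine it. Bounding the maximum of the squares by their sum and using Proposition 7(a), we see that the mean of $\sum_{t\in T}\varepsilon_t^2$ is at most

$$r\cdot O(B/\tau^2)\cdot p\cdot O(B)=O(k\zeta).$$

Set $y_t=0$ for discarded triangles, and $y_t=\max\{0,1-\varepsilon_t\}$ for the others. By Markov's inequality and Cauchy–Schwarz, we can fix a packing $T$ for which all the events of Proposition 7(c) hold and

$$\sum_t(1-y_t)=O(k\zeta)+O(k\sqrt\zeta)\le k/m .$$

*Nonnegativity.* Fix $l$, and let $T'$ be the set of triangles with $y_t>0$, so that $\Lambda_T=\Lambda_{T'}$. If no triangle of $T'$ has an arc heavy for $g_l$, then $T'$ contains no obstacle for $g_l$. In that case $\mathbb E[g_l\Lambda_T]\ge1/2$.

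Otherwise, by rule 2, exactly one triangle $t=\{e,e',e''\}$ of $T'$ has a heavy arc, say $e$. By the three rules, $T'\setminus\{t\}$ contains no obstacle for $g_l$ or for $g_{l,e}$. Writing $\Lambda'=\Lambda_{T'\setminus\{t\}}$, we get

$$\mathbb E[g_l\Lambda']\ge\tfrac12,\qquad\mathbb E[g_l(1+\psi_e)\Lambda']\ge0,\qquad\big|\mathbb E[g_l(\psi_{e'}+\psi_{e''})\Lambda']\big|\le Z_{l,e'}+Z_{l,e''}\le\tfrac{\varepsilon_t}2 .$$

The factor of $t$ in $\Lambda_T$ equals $\varepsilon_t+y_t(1+\psi_e)+y_t(\psi_{e'}+\psi_{e''})$. Hence $\mathbb E[g_l\Lambda_T]\ge\varepsilon_t/2-y_t\varepsilon_t/2\ge0$. □

*Proof of Theorem 3.* In (7), drop the terms with $b_l\equiv0$ and scale the others so that $\max b_l=1$. Then $a_l(T)\le\max_\theta c_\theta x^T\le9mk\le N^2$. Apply Proposition 8 with $g_l$ proportional to $b_l+N^{-5}$. This gives $\mathbb E[b_l\Lambda_T]\ge-N^{-5}$ for all $l$.

Multiply (7) by $\Lambda_T$ and take means. Since $r\le N^3$,

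$$\mathbb E[\Lambda_T\,c_\theta x^T]-\beta\ge-rN^2N^{-5}\ge-1 .$$

By (10), $\beta\le12k+1\le13k$. By (9), the gap is at least $3m/13=\Omega(|D|^{\delta/8-\eta})$. □

### 4.3 Summary

Let $|C|=2|D|$, and fix $0<\delta\le1$. Proposition 2 and Theorems 1 and 3 give the following bounds on the best gap attainable at each size. They hold over both $P_{\rm cut}$ and $P_0$, whose inequalities are not counted.

| Size | Lower bound | Upper bound |
|---|---|---|
| $O(n^2)$ | $n^{1/8-o(1)}$ | $O(n^{3/4}\log^6n)$ |
| $O(n^{3-\delta})$ | $n^{\delta/8-o(1)}$ | $n^{\min\{\delta,\,(2+\delta)/4\}+o(1)}$ |
| $O(n^3)$ | 1 | 16 |

## 5 Concluding remarks

This paper has shown that, with asymmetric metric costs and many depots, the conflict between size and strength in path elimination holds for all cost-independent linear formulations. Saving a polynomial factor on the cubic size of the arc-depot assignment formulation costs a polynomial factor in the worst-case bound. No improvement in subtour elimination can make up for it. The current-based models are nevertheless not the strongest of their size in the worst case.

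Several questions remain. The exponents $1/8$ and $3/4$ do not match, and we have no reason to believe that either is best possible. Theorem 3 is informative only when $|D|^3$ is much larger than $|C|^2$, and for fewer depots we have only the exact bound of Theorem 2. Finally, the advantage of BF is asymptotic and has not been tested computationally. Whether sharing flow variables among arcs helps at practical sizes is a subject for further research.
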